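# On Learning Disjoint DNF and Decision Trees with DNF Hypotheses: A Quasipolynomial Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

A DNF formula is *disjoint* if no assignment satisfies two of its terms. Aizenstein, Blum, Khardon, Kushilevitz, Pitt and Roth showed that disjoint DNF formulas in which each variable occurs only a few times are learnable in polynomial time, using membership queries and equivalence queries with DNF hypotheses. We study the same problem with no bound on occurrences.

Assuming the Exponential Time Hypothesis (ETH), we prove that deterministically learning $n$-term disjoint DNF over $n$ variables in this model requires time $n^{\log n/(\log\log n)^{O(1)}}$. The bound holds even if the target is a decision tree with $n$ leaves and the hypotheses may be DNF formulas, CNF formulas or decision trees of any size. Under randomized ETH it extends to randomized learners, and to distribution-free PAC learning with membership queries, the same hypotheses, and error $1/n$. For decision trees, this matches the $n^{O(\log n)}$ algorithm of Ehrenfeucht and Haussler up to the $\log\log n$ factors, although that algorithm makes no queries.

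**Keywords:** DNF, decision trees, membership queries, proper learning, Exponential Time Hypothesis.

## 1 Introduction

Decision trees and formulas in disjunctive normal form (DNF) are attractive as the output of a learning algorithm because they can be read as lists of rules. Disjoint DNF formulas lie between the two. Every decision tree is a disjoint DNF, with one term for each accepting leaf, but a short disjoint DNF need not have a small tree.

Aizenstein, Blum, Khardon, Kushilevitz, Pitt and Roth [ABK+98] studied *read-$k$ satisfy-$j$* DNF, where a variable occurs at most $k$ times and an assignment satisfies at most $j$ terms. Their algorithm uses membership and equivalence queries, its hypotheses are DNF formulas, and it runs in polynomial time when $kj=O(\log n/\log\log n)$. They left open the learnability of disjoint DNF, which is the case $j=1$ with $k$ unrestricted.

Disjoint DNF was soon learned with multiplicity automata as hypotheses [BCV96, BBB+00], and decision trees had already been learned with depth-three formulas [Bsh95]. Neither algorithm returns a DNF. To our knowledge it has remained open whether either class can be learned in polynomial time with DNF hypotheses. It has also remained open whether decision trees can be learned in polynomial time from queries when the hypothesis is a tree of arbitrary polynomial size.

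In this paper we show (Theorem 14) that, under ETH, the answer to these questions is no. There is a constant $c$ such that decision trees with $n$ leaves over $n$ variables cannot be deterministically learned in time
$$n^{\log n/(\log\log n)^{c}}$$
from membership and equivalence queries, if the hypotheses are DNF formulas, CNF formulas or decision trees. Under randomized ETH, the same holds for randomized learners and for distribution-free PAC learning with membership queries at error $1/n$.

For decision trees the result is nearly tight in two respects. Time $n^{O(\log n)}$ suffices with tree hypotheses and no membership queries [EH89, Sim95]. Polynomial time suffices once the hypotheses may have depth three [Bsh95].

We use the exact learning model of Angluin [Ang88]. A *membership query* returns the value of the target $F$ at a chosen assignment. An *equivalence query* presents a hypothesis $H$, and returns an assignment on which $H$ and $F$ differ if there is one. An *exact learner* must output a hypothesis equivalent to $F$, however the counterexamples are chosen. A *PAC learner* [Val84] has membership queries and labeled examples from an arbitrary unknown distribution. It must output a hypothesis with error at most $\epsilon$ under that distribution. Randomized learners must succeed with probability at least $2/3$.

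The proof has two parts.

1. We hide an instance of set cover in a disjoint DNF. A cover by $\kappa$ sets gives a decision tree of size about $2^{\kappa}$ times the size of the instance, ignoring logarithmic factors in the exponent. If every cover needs $W$ sets, then every DNF for the complement needs about $2^W$ terms. The main tool is the tournament formula that [ABK+98] used to separate disjoint DNF from CNF. Our formula can be written down without knowing a cover, so membership queries are easy to answer.
2. We turn a 3CNF formula with $\nu$ clauses into a set cover instance of size about $2^{\sqrt\nu}$, with $\kappa\approx\sqrt\nu$ and $W\approx\nu$. This quadratic gap gives the exponent $\log n$.

Section 2 reviews related work and Section 3 fixes notation. Section 4 constructs the formula, and Section 5 gives the reduction and proves the main theorem. Section 6 draws consequences for read-$k$ formulas and for minimization. The appendix rules out polynomial time under the weaker assumption $\mathrm{FPT}\ne\mathrm{W}[1]$.

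## 2 Related results

For general DNF, learning with DNF hypotheses is known to be hard. It is NP-hard in the PAC model [ABF+08], even with membership queries [Fel09]. There are also query lower bounds for exact learning [HR05, HKSS12]. Those that allow membership queries concern general DNF rather than decision trees.

**Disjoint DNF** Satisfy-$j$ DNF is learnable in polynomial time for constant $j$ with multiplicity automata [BCV96, BBB+00]. Our lower bound therefore has to depend on the form of the hypothesis. Recent algorithms with membership queries treat other subclasses. These include $k$-term DNF, using threshold hypotheses [ANPS25b], and DNF whose terms all have the same length, using DNF hypotheses and quasipolynomial time [ANPS25a].

**Decision trees without membership queries** Ehrenfeucht and Haussler [EH89] PAC learn trees with $s$ leaves, by trees, in time $n^{O(\log s)}\cdot\mathrm{poly}(1/\epsilon)$. Simon [Sim95] gives the analogous result for equivalence queries.

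Alekhnovich et al. [ABF+08] rule out polynomial time for tree hypotheses under an assumption on the exponential complexity of SAT. Koch, Strassle and Tan [KST23a] prove a lower bound of $n^{\tilde\Omega(\log\log s)}$ under randomized ETH, also for DNF hypotheses. They obtain $n^{\Omega(\log s)}$ from a further conjecture about set cover. For $s=n$, Theorem 14 gives the latter bound, up to $\log\log n$ factors, from randomized ETH alone. It also allows membership queries.

**Decision trees with membership queries** Koch, Strassle and Tan show that PAC learning with queries is NP-hard if the hypothesis must be a tree of optimal size [KST23b], or within a constant factor of it [KST24]. Stronger assumptions give somewhat larger factors. These results leave room for a polynomial-time learner that outputs a tree of size $s^{10}$, or a DNF. We exclude such learners. Our assumption is stronger than theirs, as the quasipolynomial upper bound suggests it must be.

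Under the uniform distribution and with constant error, trees of polynomial size can be learned by trees in time $n^{O(\log\log n)}$ [BLQT22].

## 3 Preliminaries

Logarithms are to base 2 unless written $\ln$. A *term* is a conjunction of literals, and its *length* is its number of literals. Unsatisfiable terms are always discarded.

A *hypothesis* is a DNF formula, a CNF formula or a decision tree. Its *size* is its number of terms, clauses or leaves. We regard a tree as a DNF with one term for each accepting leaf. The only bound on the size of a hypothesis is the running time of the learner.

A *set system* $(U,\mathcal A)$ consists of a nonempty finite set $U$ and an indexed family $\mathcal A$ of subsets of $U$. A *cover* is a subfamily whose union is $U$. Duplicating elements does not change the covers, so we take $|U|$ to be a power of two. The *$(\kappa,W)$-cover problem* is to accept if there is a cover with at most $\kappa$ sets, and to reject if there is no cover with fewer than $W$ sets. We always have $\kappa\ge1$ and $W\ge4$.

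ETH states that, for some constant $\theta>0$, satisfiability of 3CNF formulas with $\nu$ clauses cannot be decided in time $O(2^{\theta\nu})$. By the sparsification lemma, this is equivalent to the usual formulation in terms of the number of variables [IPZ01]. *Randomized ETH* is the same statement for bounded-error algorithms.

We use the PCP theorem of quasilinear length, combined with the standard reduction to bounded occurrence.

**Theorem 1** ([BS08, Din07, PY91]) *There are positive integers $b,d$, a rational $0<\gamma<1$, and a polynomial-time algorithm with the following property. For all large $\nu$, it maps a 3CNF $\varphi$ with $\nu$ clauses to a 3CNF $\psi$ with $m$ clauses, where $\nu\le m\le\nu\log^b\nu$. Each variable occurs in at most $d$ clauses of $\psi$. If $\varphi$ is satisfiable then so is $\psi$. Otherwise every assignment falsifies at least $\gamma m$ clauses of $\psi$.*

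Clauses here have between one and three literals. The condition $m\ge\nu$ can be met by taking disjoint copies.

## 4 Properties of a tournament formula

Fix a set system $(U,\mathcal A)$ and an integer $W\ge4$. Let $M$ be the least power of two with $M\ge2W$. We consider $M$ *players*. Players are named by strings of $\log M$ bits, and elements of $U$ by strings of $\log|U|$ bits. There are three kinds of variables:

- for each pair of players, one *match* variable, which says which of the two beats the other;
- for each player $g$, an *address* $y_g$ of $\log|U|$ bits, which names an element;
- for each set $A\in\mathcal A$, a *pointer* $x_A$ of $\log M$ bits, which names a player.

Their total number is $n_0=\binom M2+M\log|U|+|\mathcal A|\log M$. Everything in this section remains true if irrelevant variables are added.

**Definition 2** *For a player $g$ and an element $u$, let $t_{g,u}$ be the term*
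$$t_{g,u}=[\,g\text{ beats every other player}\,]\ \wedge\ [\,y_g=u\,]\ \wedge\bigwedge_{A\ni u}[\,x_A=g\,].$$
*Let $f=\bigvee_{g,u}t_{g,u}$.*

**Property 3** *The formula $f$ is a disjoint DNF with $M|U|$ terms. A uniformly random assignment satisfies it with probability at most $1/16$.*

**Proof:** Terms of different players disagree on the match between those players. Different terms of the same player disagree on its address. Some player beats all the others with probability $M2^{1-M}$, which is at most $1/16$ because $M\ge8$. ∎

A cover reduces the possible winners to a short list. The matches then reduce that list to one player at little cost, so only one address has to be read.

**Lemma 4** *If there is a cover with at most $\kappa$ sets, then $f$ has a decision tree with at most $(2M)^\kappa|U|(n_0+1)$ leaves.*

**Proof:** The tree first reads the pointers of the sets in the cover. This has at most $M^\kappa$ outcomes. Call the players named by these pointers *candidates*. If the input satisfies $t_{g,u}$, then $g$ is a candidate, because some set in the cover contains $u$.

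While at least two candidates remain, the tree reads the match between two of them and discards the loser. This has at most $2^\kappa$ outcomes, and it never discards a player who beats everyone. Let $g$ be the last candidate.

The tree next reads $y_g$, which has $|U|$ outcomes. If it finds $u$, then $t_{g,u}$ is the only term that can be satisfied. The tree checks the unread literals of this term one at a time, using at most $n_0+1$ leaves. ∎

When there is no small cover, a short term cannot rule out all the terms of $f$.

**Lemma 5** *Suppose there is no cover with fewer than $W$ sets. Then every term $\tau$ of length less than $W$ has no variable in common with some term $t_{g,u}$.*

**Proof:** A match variable involves two players, and an address variable involves one. So the match and address variables of $\tau$ involve fewer than $2W\le M$ players. Choose a player $g$ that is not involved.

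Fewer than $W$ sets have a pointer variable in $\tau$. These sets do not form a cover, so some element $u$ lies in none of them. Then $\tau$ and $t_{g,u}$ share no variable. ∎

**Corollary 6** *Under the assumption of Lemma 5, every term that implies $\neg f$ has length at least $W$. Every CNF for $f$ has at least $2^{W-1}$ clauses.*

**Proof:** By Lemma 5, a shorter term can be satisfied together with a term of $f$. Hence each clause of a CNF for $f$ is falsified by at most a $2^{-W}$ fraction of the assignments. By Property 3, at least $15/16$ of the assignments must falsify some clause. ∎

For PAC learning we need a version that tolerates errors. Let $\mathcal U$ be the uniform distribution on assignments. Let $\mathcal P$ be the distribution that chooses $(g,u)$ uniformly and then chooses a uniform assignment satisfying $t_{g,u}$.

**Lemma 7** *Suppose there is no cover with fewer than $W$ sets. Let $H'$ be a DNF with at most $2^{W-4}$ terms such that $\Pr_{\mathcal U}[H'\ne\neg f]\le1/4$. Then*
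$$\Pr_{\mathcal P}[H'\neq\neg f]\ \ge\ \frac1{2M|U|}.$$

**Proof:** By Property 3, $\Pr_{\mathcal U}[H'=1]\ge 11/16$. Terms of length at least $W$ account for probability at most $1/16$. So with probability at least $1/2$, a uniform assignment $a$ satisfies a term $\tau$ of $H'$ of length less than $W$.

Choose $(g,u)$ uniformly and independently of $a$. Obtain $a'$ from $a$ by setting the variables of $t_{g,u}$ so as to satisfy that term. Then $a'$ has distribution $\mathcal P$, and $f(a')=1$.

If $a$ satisfies a short term $\tau$, then by Lemma 5 at least one of the $M|U|$ choices of $(g,u)$ leaves the variables of $\tau$ untouched. For that choice, $H'(a')=1$. ∎

## 5 The Reduction

We first show that a learner solves the cover problem, and then construct hard instances of that problem.

Given an instance $(U,\mathcal A,\kappa,W)$, form $f$ as in Section 4 and put
$$n=32\,(2M)^\kappa\,|U|\,(n_0+1).\tag{1}$$
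Add irrelevant variables so that $f$ has $n-1$ variables. With one more variable $z$, the target is
$$F(a,z)=f(a)\oplus z.$$
If there is a cover with at most $\kappa$ sets, then by Lemma 4 the function $F$ has a decision tree with at most $n$ leaves. Whether or not there is such a cover, $F$ can be evaluated in time $\mathrm{poly}(n)$.

The variable $z$ lets us treat DNF and CNF hypotheses together. If $H$ is a DNF, let $z_H=1$ and $H'(a)=H(a,1)$. If $H$ is a CNF, let $z_H=0$ and $H'(a)=\neg H(a,0)$. In both cases $H'$ is a DNF whose size is at most that of $H$, and
$$H(a,z_H)\ne F(a,z_H)\iff H'(a)\ne\neg f(a).\tag{2}$$

```
Procedure answer-query(H):

1. Compute H' and z_H.

2. If some term of H' and some term of f have a common
   satisfying assignment a, return the counterexample (a, z_H).

3. Else, if some term of H' has length less than W,
   stop the simulation and ACCEPT.

4. Else, find an assignment a that satisfies no term of H'
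   and no term of f, and return the counterexample (a, z_H).
```

Figure 1: The procedure *answer-query*

### 5.1 Simulating the learner

Let $T(n)\ge n$ be a time bound that can be computed in time $\mathrm{poly}(T(n))$. In the next two claims, the learner learns decision trees with at most $n$ leaves over $n$ variables in time $T(n)$. The claims concern instances with $T(n)\le2^{W-4}$, where $n$ is given by (1).

**Claim 8** *An exact learner yields an algorithm that solves the $(\kappa,W)$-cover problem on these instances in time $\mathrm{poly}(T(n))$. The algorithm is deterministic if the learner is.*

**Proof:** Run the learner for $T(n)$ steps. Answer membership queries by evaluating $F$. Pass every equivalence query, and also the final hypothesis, to the procedure of Figure 1. Reject if the procedure never accepts.

Steps 1–3 take time $\mathrm{poly}(T(n))$. In Step 4, every term of $H'$ has length at least $W$. By Property 3, the expected number of terms of $H'$ and $f$ satisfied by a uniform assignment is at most
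$$T(n)2^{-W}+1/16<1.$$
Fix the variables one at a time, each time choosing a value that does not increase the conditional expectation. This finds the required assignment in time $\mathrm{poly}(T(n))$. By (2), Steps 2 and 4 both return true counterexamples.

Suppose there is a cover with at most $\kappa$ sets. Then $F$ is a legal target and all answers are valid. Unless we have already accepted, the learner produces a hypothesis equivalent to $F$. (For a randomized learner, one of these two events occurs with probability at least $2/3$.) Such a hypothesis has no counterexample, so the procedure accepts in Step 3.

Suppose there is no cover with fewer than $W$ sets. Whenever Step 3 is reached, every term of $H'$ implies $\neg f$. By Corollary 6 none of them is short, so the procedure never accepts. ∎

**Claim 9** *A PAC learner with membership queries and error $\epsilon=1/n$ yields a bounded-error algorithm that solves the $(\kappa,W)$-cover problem on these instances in time $\mathrm{poly}(T(n))$.*

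**Proof:** Let $\mathcal D$ choose $z$ uniformly, and independently draw $a$ from $\mathcal U$ or $\mathcal P$, each with probability $1/2$. We can sample from $\mathcal D$ and evaluate $F$. Run the learner for $T(n)$ steps, and reject if it outputs no hypothesis. Otherwise let $e$ be the error under $\mathcal D$ of its hypothesis $H$.

If there is a cover with at most $\kappa$ sets, then $e\le1/n$ with probability at least $2/3$.

Suppose there is no cover with fewer than $W$ sets. By (2), $H'$ differs from $\neg f$ with probability at most $4e$ under each of $\mathcal U$ and $\mathcal P$. Lemma 7 and (1) then give
$$e\ \ge\ \min\Big\{\frac1{16},\frac1{8M|U|}\Big\}\ \ge\ \frac4n .$$

Using $O(n^2)$ fresh examples, estimate $e$ to within $1/n$ with probability at least $0.99$. Accept if the estimate is at most $2/n$. The acceptance probability is at least $0.66$ in the first case and at most $0.01$ in the second. ∎

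### 5.2 Producing a hard set system

We start with a lemma on constraint systems. Let $J_1,J_2$ be disjoint nonempty finite sets of *indices*. Each index $i$ has its own set $\Lambda_i$ of *labels*. Certain pairs of labels, one from each side, are said to *conflict*. A *selection* on a set of indices chooses one label for each of them.

The lemma says that if every selection has many conflicts, then a few indices already force a conflict. What matters for us is that their number is only polylogarithmic in the number of labels.

**Lemma 10** *Let $0<\delta<1$ and $h\ge2$, and suppose $|\Lambda_i|\le h$ for all $i$. Suppose every selection on $J_1\cup J_2$ has conflicts on at least a $\delta$ fraction of the pairs in $J_1\times J_2$. Then some set $I$ of $O(\delta^{-3}\log^3h)$ indices has no conflict-free selection.*

**Proof:** If some $\Lambda_i$ is empty, take $I=\{i\}$. So assume that none is.

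A *state* $\sigma$ is a set of labels of indices in $J_1$. For $j\in J_2$, let $\Lambda_j(\sigma)$ be the set of labels of $j$ that conflict with no member of $\sigma$. Define
$$\Phi(\sigma)=\frac1{|J_2|}\sum_{j\in J_2}\ln\big(1+|\Lambda_j(\sigma)|\big).$$
Thus $0\le\Phi(\sigma)\le\ln(1+h)$.

Call $j\in J_2$ *exhausted* if $\Lambda_j(\sigma)$ is empty. Call $\sigma$ *dead* if at least a $\delta/3$ fraction of $J_2$ is exhausted, and *live* otherwise. Call $i\in J_1$ *restricting* for $\sigma$ if
$$\Phi(\sigma\cup\{\alpha\})\le\Phi(\sigma)-\delta/6\quad\text{for every }\alpha\in\Lambda_i.$$

We claim that for a live state $\sigma$, at least a $\delta/3$ fraction of $J_1$ is restricting. Suppose not, and form a selection as follows. For each non-restricting $i$, select a label $\alpha_i$ that lowers $\Phi$ by less than $\delta/6$. For each non-exhausted $j$, select a uniformly random label from $\Lambda_j(\sigma)$. Select arbitrary labels elsewhere.

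Fix a non-restricting $i$ and a non-exhausted $j$. Let $\lambda=|\Lambda_j(\sigma)|\ge1$, and let $\phi_{ij}$ be the probability that their selected labels conflict. Adding $\alpha_i$ to $\sigma$ lowers the $j$th summand of $\Phi$ by
$$\ln(1+\lambda)-\ln(1+\lambda-\lambda\phi_{ij})\ \ge\ \frac{\lambda\phi_{ij}}{1+\lambda}\ \ge\ \frac{\phi_{ij}}2 .$$
Hence $\sum_j\phi_{ij}<(\delta/3)|J_2|$, where the sum is over non-exhausted $j$. Pairs with a restricting $i$ make up less than a $\delta/3$ fraction of all pairs, and so do pairs with an exhausted $j$. The expected fraction of conflicting pairs is therefore less than $\delta$. This contradicts the hypothesis and proves the claim.

Let $D=\lfloor6\ln(1+h)/\delta\rfloor$ and $r=\lfloor3D\ln h/\delta\rfloor+1$. Consider any family of at most $h^D$ subsets of a finite set, each of density at least $\delta/3$. Some set of at most $r$ points meets all of them, because $r$ random points fail to do so with probability at most $h^De^{-\delta r/3}<1$.

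We now build levels of states, starting with the empty state at level $0$. Given a level with at most $h^D$ states, do the following.

- Put into $I$ at most $r$ indices of $J_1$ that include a restricting index $i(\sigma)$ for every live state $\sigma$ of the level.
- Put into $I$ at most $r$ indices of $J_2$ that include an exhausted index for every dead state of the level.
- Let the next level consist of the states $\sigma\cup\{\alpha\}$, where $\sigma$ is live and $\alpha\in\Lambda_{i(\sigma)}$.

Level $\ell$ has at most $h^\ell$ states, each with $\Phi\le\ln(1+h)-\ell\delta/6$. So level $D+1$ is empty, and
$$|I|\le2(D+1)r=O(\delta^{-3}\log^3h).$$

Finally, take any selection on $I$. Start from the empty state, and while the current state $\sigma$ is live, add the selected label of $i(\sigma)$. This ends in a dead state made up of selected labels. Some $j\in I$ is exhausted for that state, so the selected label of $j$ conflicts with one of them. ∎

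Now let $\psi$ be a formula with $m$ clauses produced by Theorem 1. Put
$$p=\lceil\sqrt m\,\rceil,\qquad\delta=\frac{\gamma}{108d}.$$

Split the at most $3m$ variables of $\psi$ into $p$ *blocks* of at most $3p$ variables each. A block meets at most $3dp$ clauses, so each clause shares a block with fewer than $9dp$ other clauses. By greedy coloring, split the clauses into $9dp$ *classes* so that no block meets two clauses of the same class. Blocks and classes may be empty.

Each class has at most $p$ clauses, and they use disjoint sets of variables. A class and a block share at most three variables.

The indices are the classes on one side and the blocks on the other. A label of a class is an assignment to its variables that satisfies all its clauses. A label of a block is any assignment to its variables. Each index has between $1$ and $8^p$ labels. A class label and a block label conflict if they disagree on a shared variable.

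**Claim 11** *If $\psi$ is satisfiable, then some selection on all the indices is conflict-free. Otherwise every selection has conflicts on at least a $3\delta$ fraction of the class–block pairs.*

**Proof:** In the first case, take the restrictions of a satisfying assignment.

In the second case, the block labels form an assignment, and it falsifies at least $\gamma m$ clauses. Each such clause is satisfied by the label of its class. So that class conflicts with a block that meets the clause. Different clauses give different pairs, since no block meets two clauses of one class. There are $9dp^2\le36dm$ pairs in all, and $\gamma/(36d)=3\delta$. ∎

Let $q=O(\log^3p)$ be an integer upper bound on $|I|$ in Lemma 10, for this $\delta$ and $h=p$.

Let $I$ be a set of at most $q$ indices and let $i\in I$. Write $V(I,i)$ for the set of variables that $i$ shares with the indices of $I$ on the other side. Then $|V(I,i)|\le3q$. An *$I$-trace* for $i$ is an assignment to $V(I,i)$. The $I$-trace of a label of $i$ is its restriction to $V(I,i)$. Traces on opposite sides conflict if they disagree on a shared variable. Thus two labels of indices in $I$ conflict exactly when their $I$-traces do.

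**Definition 12** *The set system of $\psi$ has one set for each label. An element is a pair $(I,(R_i)_{i\in I})$ such that:*

- *$I$ is a set of at most $q$ indices;*
- *each $R_i$ is a set, possibly empty, of at most $p$ $I$-traces for $i$;*
- *there is no conflict-free way to choose one member from each $R_i$.*

*The set of a label $\alpha$ of index $i$ contains this element if and only if $i\in I$ and the $I$-trace of $\alpha$ is not in $R_i$.*

**Lemma 13** *Let $\kappa=(9d+1)p$ and $W=\lfloor\delta p^2\rfloor$. The set system of $\psi$ can be constructed in time $2^{O(p\log^6p)}$. If $\psi$ is satisfiable, it has a cover with $\kappa$ sets. Otherwise it has no cover with fewer than $W$ sets.*

**Proof:** There are $\kappa$ indices and at most $\kappa8^p$ labels. The number of pairs that satisfy the first two conditions of Definition 12 is at most
$$(\kappa+1)^q\,(2^{3q}+1)^{pq}=2^{O(p\log^6p)}.$$
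The third condition is checked by trying at most $p^q$ choices. This gives the time bound. The universe is nonempty, since $I=\{i\}$ with $R_i=\emptyset$ is an element.

Suppose $\psi$ is satisfiable, and take the $\kappa$ labels of a conflict-free selection. For any element $(I,(R_i))$, the $I$-traces of the labels selected on $I$ are conflict-free. So they cannot all lie in their sets $R_i$, and one of these labels covers the element.

Suppose $\psi$ is unsatisfiable, and let $S$ be a collection of fewer than $W$ labels. Call an index *heavy* if $S$ contains more than $p$ of its labels, and *light* otherwise. Fewer than $\delta p$ indices are heavy, which is less than a $\delta$ fraction of either side. Let $J_1$ be the light classes and $J_2$ the light blocks. For a light index $i$, let $\Lambda_i$ be the set of its labels in $S$.

Every selection from these sets $\Lambda_i$ has conflicts on at least a $\delta$ fraction of $J_1\times J_2$. Otherwise, adding arbitrary labels for the heavy indices would give a selection with conflicts on less than a $3\delta$ fraction of all pairs, contrary to Claim 11.

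By Lemma 10, some set $I$ of at most $q$ light indices has no conflict-free selection from $S$. For $i\in I$, let $R_i$ be the set of $I$-traces of the labels in $\Lambda_i$. Then $(I,(R_i))$ is an element, and no label in $S$ covers it. ∎

### 5.3 Final analysis

**Theorem 14** *There is a constant $c$ for which the following hold, with $T(n)=n^{\log n/(\log\log n)^c}$. The targets are decision trees with at most $n$ leaves over $n$ variables. The hypotheses may be DNF formulas, CNF formulas or decision trees of any size.*

1. *Under ETH, no deterministic algorithm learns these targets exactly, from membership and equivalence queries, in time $T(n)$.*
2. *Under randomized ETH, no randomized algorithm does so.*
3. *Under randomized ETH, no algorithm PAC learns these targets under every distribution, with membership queries and error $1/n$, in time $T(n)$.*

*The same statements therefore hold for disjoint DNF targets with at most $n$ terms.*

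**Proof:** Let $c=b+13$, with $b$ as in Theorem 1, and suppose such a learner exists. Given a 3CNF $\varphi$ with $\nu$ clauses, where $\nu$ is large, apply Theorem 1 and then Lemma 13. We have $\nu\le p^2\le4\nu\log^b\nu$. So the set system is constructed in time $2^{O(p\log^6p)}=2^{o(\nu)}$.

Since $p\le\kappa=O(p)$ and $M=O(p^2)$, the number $n$ in (1) satisfies
$$p\ \le\ \log n\ =\ O(p\log^6p).$$
It follows that
$$\log T(n)=\frac{\log^2n}{(\log\log n)^c}=O\!\left(\frac{p^2}{\log^{b+1}p}\right)=O\!\left(\frac{\nu}{\log\nu}\right).$$
As $W=\Omega(p^2)$, we have $T(n)\le2^{W-4}$ for large $\nu$.

Claim 8 (for parts 1 and 2) or Claim 9 (for part 3) now solves the $(\kappa,W)$-cover problem on this instance in time $\mathrm{poly}(T(n))=2^{o(\nu)}$. By Lemma 13 this decides whether $\varphi$ is satisfiable, contradicting the assumption. ∎

Part 3 uses an inverse-polynomial error and a nonuniform distribution. We do not know whether a superpolynomial lower bound holds for constant error, or under the uniform distribution. Also, the matching upper bounds quoted above are for decision trees. We do not know whether time $n^{O(\log n)}$ suffices for all $n$-term disjoint DNF with DNF hypotheses.

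## 6 Read-$k$ disjoint DNF and minimization

Under ETH, some restriction on the number of occurrences is necessary for learning disjoint DNF in polynomial time with DNF hypotheses. Polynomial time already fails for some $k=n^{o(1)}$.

**Corollary 15** *Fix a rational $0<\eta<1/2$, and let $k=2^{(\log n)^{1/2+\eta}}$. Under ETH, no deterministic polynomial-time algorithm exactly learns read-$k$ disjoint DNF over $n$ variables from membership queries and equivalence queries with DNF hypotheses. Under randomized ETH, no randomized algorithm does so.*

**Proof:** Suppose there is such a learner. A decision tree with at most $s$ leaves over $s$ variables is a read-$s$ disjoint DNF. Add irrelevant variables to reach a total of
$$n=2^{\lceil(\log s)^{2/(1+2\eta)}\rceil}.$$
Then $k\ge s$, so the learner applies.

To answer one of its equivalence queries, set the added variables to $0$ and ask the oracle for the tree. A counterexample extends to one for the learner. If there is none, the tree has been learned. The total time is $\mathrm{poly}(n)=2^{O((\log s)^{2/(1+2\eta)})}$. For large $s$ this is less than $T(s)$, contrary to Theorem 14. ∎

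This does not settle the case $k+j=O(\log n)$ raised in [ABK+98].

That paper also showed that a short disjoint DNF may have no short CNF. Our construction shows that it is hard to recognize when this happens, even if the formula is given explicitly and the gap is quasipolynomial.

**Theorem 16** *Assume ETH, and let $T(n)$ be as in Theorem 14. Given a disjoint DNF with at most $n$ terms over $n$ variables, no deterministic algorithm running in time $T(n)$ distinguishes between these cases:*

- *the function has a decision tree with at most $n$ leaves;*
- *every CNF for the function, and hence every decision tree for it, has size greater than $T(n)$.*

**Proof:** Take the formula $f$ from the proof of Theorem 14, padded to $n$ variables. It has $M|U|\le n$ terms. If $\varphi$ is satisfiable, the first case holds by Lemmas 13 and 4. Otherwise the second holds by Lemma 13 and Corollary 6, since $2^{W-1}>T(n)$. A distinguishing algorithm would thus decide $\varphi$ in time $2^{o(\nu)}$. ∎

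## 7 Bibliographic Remarks

The formula "some player beats all the others" is the read-twice disjoint DNF of [ABK+98, Section 6]. It was later studied under the name Sink [CMS20]. The counting in Corollary 6 follows the CNF lower bound of [ABK+98]. Pointers that name a term appear in the unambiguous DNF formulas of Göös [Göö15].

Set cover was used to prove hardness of learning decision trees from random examples in [ABF+08, KST23a]. De Rezende [dR21] proved a lower bound of a similar shape for automating tree-like resolution, by a different method.

Grouping a PCP into about $\sqrt m$ parts is the birthday repetition of [AIM14], used here in a deterministic form like that of [BPR16]. Lemma 10 is a subsampling statement of a known kind [BHHS11, AIM14]. Our proof adapts the tree argument of Alon and Krivelevich [AK02], using a logarithmic potential.

Elements that encode failed local choices are familiar from gap reductions for set cover [Fei98, KLM19, Lin19]. The first step in the appendix is a reduction of this kind. It is included to keep the proof self-contained, and we claim no novelty for it.

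## References

[ABF+08] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.*, 74(1), 2008.

[ABK+98] H. Aizenstein, A. Blum, R. Khardon, E. Kushilevitz, L. Pitt, and D. Roth. On learning read-k-satisfy-j DNF. *SIAM J. Comput.*, 27(6), 1998.

[AIM14] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *Proc. CCC*, 2014.

[AK02] N. Alon and M. Krivelevich. Testing k-colorability. *SIAM J. Discrete Math.*, 15(2), 2002.

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4), 1988.

[ANPS25a] J. Alman, S. Nadimpalli, S. Patel, and R. Servedio. DNF learning via locally mixing random walks. arXiv:2505.18839, 2025.

[ANPS25b] J. Alman, S. Nadimpalli, S. Patel, and R. Servedio. Faster exact learning of k-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

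[BBB+00] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47(3), 2000.

[BCV96] F. Bergadano, D. Catalano, and S. Varricchio. Learning sat-k-DNF formulas from membership queries. In *Proc. STOC*, 1996.

[BHHS11] B. Barak, M. Hardt, T. Holenstein, and D. Steurer. Subsampling mathematical relaxations and average-case complexity. In *Proc. SODA*, 2011.

[BLQT22] G. Blanc, J. Lange, M. Qiao, and L.-Y. Tan. Properly learning decision trees in almost polynomial time. *J. ACM*, 69(6), 2022.

[BPR16] Y. Babichenko, C. Papadimitriou, and A. Rubinstein. Can almost everybody be almost happy? In *Proc. ITCS*, 2016.

[BS08] E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 38(2), 2008.

[Bsh95] N. Bshouty. Exact learning boolean functions via the monotone theory. *Information and Computation*, 123(1), 1995.

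[CMS20] A. Chattopadhyay, N. Mande, and S. Sherif. The log-approximate-rank conjecture is false. *J. ACM*, 67(4), 2020.

[Din07] I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54(3), 2007.

[dR21] S. de Rezende. Automating tree-like resolution in time $n^{o(\log n/\log\log n)}$ is ETH-hard. In *Proc. LAGOS*, 2021.

[EH89] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3), 1989.

[Fei98] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[Fel09] V. Feldman. Hardness of approximate two-level logic minimization and PAC learning with membership queries. *J. Comput. Syst. Sci.*, 75(1), 2009.

[FHRV09] M. Fellows, D. Hermelin, F. Rosamond, and S. Vialette. On the parameterized complexity of multiple-interval graph problems. *Theoret. Comput. Sci.*, 410(1), 2009.

[Göö15] M. Göös. Lower bounds for clique vs. independent set. In *Proc. FOCS*, 2015.

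[HKSS12] L. Hellerstein, D. Kletenik, L. Sellie, and R. Servedio. Tight bounds on proper equivalence query learning of DNF. In *Proc. COLT*, 2012.

[HR05] L. Hellerstein and V. Raghavan. Exact learning of DNF formulas using DNF hypotheses. *J. Comput. Syst. Sci.*, 70(4), 2005.

[IPZ01] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4), 2001.

[KLM19] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *J. ACM*, 66(5), 2019.

[KST23a] C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In *Proc. SODA*, 2023.

[KST23b] C. Koch, C. Strassle, and L.-Y. Tan. Properly learning decision trees with queries is NP-hard. In *Proc. FOCS*, 2023.

[KST24] C. Koch, C. Strassle, and L.-Y. Tan. Superconstant inapproximability of decision tree learning. In *Proc. COLT*, 2024.

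[Lin19] B. Lin. A simple gap-producing reduction for the parameterized set cover problem. In *Proc. ICALP*, 2019.

[PY91] C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43(3), 1991.

[Sim95] H. U. Simon. Learning decision lists and trees with equivalence-queries. In *Proc. EuroCOLT*, 1995.

[Val84] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11), 1984.

## 8 Appendix: A Weaker Assumption Rules Out Polynomial Time

The reduction of Section 5.1 can also be applied without the PCP theorem.

**Theorem 17** *Take the targets and hypotheses as in Theorem 14. If there is a deterministic polynomial-time exact learner, then $\mathrm{FPT}=\mathrm{W}[1]$. If there is a randomized polynomial-time exact learner, or a polynomial-time distribution-free PAC learner with membership queries and error $1/n$, then every problem in $\mathrm{W}[1]$ has a bounded-error fixed-parameter algorithm.*

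**Proof:** We are given a graph with $N$ vertices, properly colored with $k\ge2$ colors. Deciding whether it has a *colorful clique*, that is, a clique with one vertex of each color, is $\mathrm{W}[1]$-hard with parameter $k$ [FHRV09]. We may assume that $N$ exceeds a suitable computable function of $k$, since exhaustive search handles the other inputs.

Name the vertices by distinct strings of $\ell=\lceil\log N\rceil$ bits, and put $w=\lfloor\sqrt\ell\rfloor$. Let $P$ be a set of at most $2w$ bit positions. The *$P$-type* of a vertex is its color together with its bits in $P$. The $P$-type of an edge is the pair of types of its endpoints.

Form a set system with one set for each edge. An element is a pair $(P,R)$, where $R$ is a set of at most $w$ pairs of vertex types that, viewed as a graph, has no colorful clique. An edge covers $(P,R)$ if its $P$-type is not in $R$. The number of candidate elements is at most
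$$(\ell+1)^{2w}(k^22^{4w}+1)^w=N^{O(1)},$$
with an exponent independent of $k$. Each candidate can be checked by trying all subsets of $R$.

The types of the $\binom k2$ edges of a colorful clique themselves form a colorful clique. So they do not all lie in any admissible $R$, and these edges are a cover.

Suppose there is no colorful clique, and let $S$ be a set of at most $w$ edges. Some set $P$ of at most $2w$ positions distinguishes the names of their endpoints: add positions one at a time, each splitting a group of names not yet distinguished. The set $R$ of $P$-types of $S$ is then a color-preserving copy of the graph $S$. Hence $(P,R)$ is an element, and $S$ does not cover it.

Now take the disjoint union of $r=\lceil\ell^{2/3}\rceil$ copies of this system. It is an instance of the $(\kappa,W)$-cover problem with
$$\kappa=r\binom k2,\qquad W=rw=\Theta(\ell^{7/6}).$$
For $N$ large in terms of $k$, we have $(2M)^\kappa=2^{O(k^2\ell^{2/3}\log\ell)}\le N$. So the number $n$ in (1) is $N^{O(1)}$, again with an exponent independent of $k$.

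If the learner's running time $T$ is a polynomial, then $T(n)=2^{O(\ell)}\le2^{W-4}$ for large $N$. Claim 8 or Claim 9 then decides whether there is a colorful clique in time $N^{O(1)}$. ∎
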